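# FlashBoB from One Softmax: A Short Proof of I/O-Optimal Exact Backward-over-Backward

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiating through the backward pass of softmax attention is known as *backward-over-backward* (BoB). Givans, Crawshaw and Liu showed that exact BoB can be computed in two streaming passes with $\Theta(N^2d^2/M)$ memory transfers, where $N$ is the sequence length, $d$ the head dimension and $M$ the on-chip capacity. They also showed that this is optimal for large caches among algorithms that recompute the scores.

We give a short, self-contained proof of this theorem. All four BoB outputs are mixed derivatives of row and column sums of a single perturbed softmax. Ordinary streaming softmax, run over the ring $\mathbb R[s,t]/(s^2,t^2)$, therefore computes them in two passes. This replaces both the reverse-mode derivation and the affine-fusion identities of the original proof, and it preserves the explicit transfer count. A known counting argument, proved here in full, gives the lower bound for every mask.

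## 1 Introduction

The cost of attention on long sequences depends heavily on traffic between high-bandwidth memory (HBM) and on-chip SRAM. FlashAttention [2] controls this traffic in the forward and backward passes. Second-order optimization and meta-learning need one more derivative, and for this Givans, Crawshaw and Liu [1] introduced FlashBoB. It makes one pass over rows and one over columns, exchanges two scalars per row between them, and has optimal I/O complexity in the score-recomputation model.

Their proof has three stages. A seven-step reverse-mode calculation first produces formulas for the outputs. These formulas contain nested row reductions that appear to need four passes, so six accumulators and three affine corrections are introduced to merge them. Finally, optimality is obtained by reduction to a lower bound for forward attention.

The nested reductions arise from expanding the derivatives before choosing the schedule. We choose the schedule first. Before differentiation, the only dependence within a row is the softmax denominator, and the division can wait until the row is finished. The derivatives are then carried by the arithmetic. Our contributions are as follows.

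- **One identity for all outputs.** Proposition 4.1 expresses BoB through one softmax. Its proof exchanges the order of derivatives of a log-sum-exp.
- **The full theorem.** Theorems 4.2, 4.3 and 4.5 and Corollary 4.4 establish the exactness, two-pass schedule, FLOP and memory bounds, transfer count and optimality proved in [1]. The proofs, in Appendices A and B, use only calculus and counting.
- **The original algorithm.** Writing out coefficients recovers FlashBoB and its affine corrections (Appendix C). The main proof does not depend on this expansion.

## 2 Related Work

**Derivatives of attention.** The theorem we reprove and its row-then-column schedule are due to [1]. FlashBack [3] is an earlier fused BoB kernel that uses atomic updates. Lu and Song [4] stream the Jacobian-vector product of attention, and Zhou et al. [5] give a backward pass for that product. KeOps [6] differentiates tiled reductions to arbitrary order in linear memory.

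**Generating functions and truncated arithmetic.** The ingredients of our upper bound are known. Shyam et al. [7] write attention as the gradient at $\zeta=0$ of $\log\sum_j\exp(q\cdot k_j+\zeta\cdot v_j)$. We use their function, with $\zeta$ proportional to the upstream gradient. Computing a Hessian-vector product as a directional derivative of a gradient is Pearlmutter's method [8]. Our ring is that of the hyper-dual numbers [9], which also appears as the second-order expectation semiring of Li and Eisner [10]. Postponing the softmax division is the device used by Rabe and Staats [11]. Our contribution is to show that together these give the two-pass theorem directly. Pearlmutter's method alone, applied to the usual kernels without atomic updates, leaves three passes: the forward pass, the query gradients, and the key and value gradients.

**Attention I/O lower bounds.** Saha and Ye [12] proved the forward lower bound using the partition method of Hong and Kung [13]. Bentley et al. [14, Theorem 3.3] state their counting argument in terms of execution phases for dense attention. Appendix B uses the same argument. We change only the final summation, which gives one inequality for all masks and cache sizes.

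## 3 Background and Preliminaries

**Single-head attention.** Let $Q,K,V\in\mathbb R^{N\times d}$ and $\tau=1/\sqrt d$. With a row-wise softmax and a fixed mask $B_{\rm mask}\in\{0,-\infty\}^{N\times N}$, set

$$
S=\tau QK^{\mathsf T}+B_{\rm mask},\qquad P=\operatorname{softmax}(S),\qquad O=PV.
$$

Unmasked pairs are called *valid*, and every row $i$ has a nonempty set $\mathcal V_i$ of valid columns. Lowercase letters denote rows of the corresponding matrices.

**First backward pass.** Write $G$ for the upstream gradient, called $dO$ in [1]. The backward pass returns

$$
(dQ,dK,dV)=\nabla_{Q,K,V}f,\qquad f(Q,K,V,G)=\langle G,O\rangle,
$$

where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. With $dP=GV^{\mathsf T}$, the saved row statistics are

$$
L_i=\log\sum_{j\in\mathcal V_i}e^{S_{ij}},\qquad D_i=\sum_jP_{ij}\,dP_{ij}.
$$

**Two-level memory.** Inputs start in an unbounded HBM, and outputs must be written there. Arithmetic is exact and takes place in an initially empty SRAM of $M$ scalars. Each scalar loaded or stored costs one transfer. As in the count of [1], consulting the mask costs no transfers.

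**Hyper-dual numbers.** An element of $\mathbb A=\mathbb R[s,t]/(s^2,t^2)$ is stored as four real coefficients. We represent a smooth function $\varphi(s,t)$ by

$$
\varphi(0,0)+\varphi_s(0,0)\,s+\varphi_t(0,0)\,t+\varphi_{st}(0,0)\,st\in\mathbb A,
$$

and write $[st]\,\varphi$ for the last coefficient. This representation respects sums and, by the product rule, products. It therefore respects division by a function that is nonzero at the origin. By the chain rule it also respects exponentials, where

$$
\exp(a_0+a_1s+a_2t+a_3st)=e^{a_0}\bigl(1+a_1s+a_2t+(a_3+a_1a_2)st\bigr).\tag{1}
$$

Each of these operations costs $O(1)$ real operations.

## 4 BoB from One Softmax: Algorithm and Analysis

We define the problem (§4.1), reduce it to one softmax (§4.2), stream that softmax (§4.3), and bound the transfers from above and below (§4.4).

### 4.1 Backward-over-backward

For fixed $U_Q,U_K,U_V\in\mathbb R^{N\times d}$, BoB asks for

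$$
(\widetilde Q,\widetilde K,\widetilde V,\widetilde G)=\nabla_{Q,K,V,G}\,\Phi,
\qquad
\Phi=\langle dQ,U_Q\rangle+\langle dK,U_K\rangle+\langle dV,U_V\rangle.\tag{2}
$$

### 4.2 A perturbed softmax

Put $Q(t)=Q+tU_Q$, $K(t)=K+tU_K$ and $V(t)=V+tU_V$, and define

$$
X=\tau Q(t)K(t)^{\mathsf T}+s\,GV(t)^{\mathsf T},\qquad
\Pi=\operatorname{softmax}(X+B_{\rm mask}).
$$

**Proposition 4.1 (One-softmax identity).** *The BoB outputs are*

$$
(\widetilde Q,\widetilde K,\widetilde V,\widetilde G)
=[st]\,\bigl(\tau\Pi K(t),\ \ \tau\Pi^{\mathsf T}Q(t),\ \ s\Pi^{\mathsf T}G,\ \ s\Pi V(t)\bigr).\tag{3}
$$

The tuple on the right is the gradient of a log-sum-exp whose $st$ coefficient is $\Phi$; see Appendix A.

### 4.3 Algorithm

A softmax is unchanged when the same quantity is subtracted from every entry of a row. Hence $\Pi_{ij}=w_{ij}/z_i$, where

$$
w_{ij}=\begin{cases}\exp(X_{ij}-L_i-sD_i),&j\in\mathcal V_i,\\0,&\text{otherwise},\end{cases}
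\qquad z_i=\sum_jw_{ij}.\tag{4}
$$

This shift fixes two of the four coefficients of $z_i\in\mathbb A$. At $t=0$, equation (1) gives $w_{ij}=P_{ij}\bigl(1+s(dP_{ij}-D_i)\bigr)$, and these terms sum to $1$ over $j$. Thus

$$
z_i=1+\alpha_it+\beta_ist\qquad\text{for some }\alpha_i,\beta_i\in\mathbb R.\tag{5}
$$

Algorithm 1 evaluates (3) over $\mathbb A$. Pass $p$ uses blocks of $B_r^{(p)}$ rows and $B_c^{(p)}$ columns, and discards each streamed block and weight tile after use.

> **Algorithm 1: two-pass BoB over $\mathbb A$.**
>
> **Input:** $Q,K,V,G,U_Q,U_K,U_V,L,D$ in HBM.
>
> **Pass 1 (row-major).** For each row block:
>
> 1. Load $q_i,u_{Q,i},g_i,L_i,D_i$ for its rows.
> 2. Stream all blocks of $k_j,u_{K,j},v_j,u_{V,j}$. Form $w_{ij}$ and accumulate $z_i=\sum_jw_{ij}$ and $y_i=\sum_jw_{ij}\,\bigl(\tau k_j(t),\,s\,v_j(t)\bigr)$.
> 3. Write $(\widetilde q_i,\widetilde g_i)=[st]\,(y_i/z_i)$ and $\alpha_i,\beta_i$.
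>
> **Pass 2 (column-major).** For each column block:
>
> 4. Load $k_j,u_{K,j},v_j,u_{V,j}$ for its columns.
> 5. Stream all blocks of $q_i,u_{Q,i},g_i,L_i,D_i,\alpha_i,\beta_i$. Form $w_{ij}$ and $z_i$, and accumulate $y'_j=\sum_i(w_{ij}/z_i)\,\bigl(\tau q_i(t),\,s\,g_i\bigr)$.
> 6. Write $(\widetilde k_j,\widetilde v_j)=[st]\,y'_j$.

**Theorem 4.2 (Correctness, FLOPs, and memory).** *Algorithm 1 computes (2) exactly with $\Theta(N^2d)$ FLOPs. It writes each output once, needs no atomic updates, and uses $2N$ auxiliary scalars in HBM. A pass with block sizes $B_r,B_c$ occupies at most $c\bigl(B_rB_c+(B_r+B_c)d\bigr)$ scalars of SRAM, for an absolute constant $c$.*

The proof is in Appendix A.

### 4.4 I/O complexity and large-cache optimality

**Theorem 4.3 (HBM traffic).** *The number of transfers made by Algorithm 1 is*

$$
11Nd+4N+4dN\left\lceil\frac N{B_r^{(1)}}\right\rceil+(3d+4)N\left\lceil\frac N{B_c^{(2)}}\right\rceil.\tag{6}
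$$

*Remark.* The count in [1] is the same up to rounding, except that it has $12Nd$ in place of $11Nd$. The difference is one read of $O$.

**Corollary 4.4 (Large-cache upper bound).** *Let $d^2\lesssim M\lesssim Nd$ and $N\ge d$. In each pass, hold blocks of size $b=\lfloor M/(3cd)\rfloor\ge1$ and stream blocks of size $\min(b,d)$. Then Algorithm 1 fits in SRAM and makes $\Theta(N^2d^2/M)$ transfers.*

Both statements are proved in Appendix A. The lower bound concerns the *score-recomputation model* of [1], in which each valid score is evaluated by forming and adding the $d$ products $Q_{i\ell}K_{j\ell}$. Algorithm 1 does this in the constant coefficient of $X$.

**Theorem 4.5 (Lower bound under score recomputation).** *If the mask has $m$ valid pairs, every BoB algorithm in the score-recomputation model makes at least*

$$
\frac{m\,d^2}{M+2d^2}
$$

*transfers. For $m=\Theta(N^2)$ and $M=\Omega(d^2)$, this is $\Omega(N^2d^2/M)$.*

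Appendix B states the model precisely and gives the proof. With Corollary 4.4, the theorem shows that exact BoB has I/O complexity $\Theta(N^2d^2/M)$ in this model and regime. This holds for dense attention, causal attention, and every other mask with $\Theta(N^2)$ valid pairs.

## 5 Discussion

The proof accounts for the main features of FlashBoB. The two passes are multiplication by $\Pi$ and by $\Pi^{\mathsf T}$. The two saved scalars are the unknown coefficients of one denominator. The affine corrections are the division $y_i/z_i$ written in coordinates.

**Limitations.** We work in exact arithmetic and make no claim about rounding error or kernel speed. We have not optimized the constants in the FLOP and SRAM bounds. As in [1], the lower bound does not apply to algorithms that avoid the standard score products.

## Appendix A: Proofs of the identity and the upper bound

**Proof of Proposition 4.1.** Consider the smooth function

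$$
\Psi(Q,K,V,G,s,t)=\sum_i\log\sum_{j\in\mathcal V_i}e^{X_{ij}}.
$$

Since $\partial\Psi/\partial X_{ij}=\Pi_{ij}$, the chain rule gives

$$
\nabla_{Q,K,V,G}\Psi=\bigl(\tau\Pi K(t),\ \tau\Pi^{\mathsf T}Q(t),\ s\Pi^{\mathsf T}G,\ s\Pi V(t)\bigr),
\qquad
\partial_s\Psi=\langle G,\Pi V(t)\rangle.
$$

At $s=0$ the second expression is $f(Q(t),K(t),V(t),G)$, whose derivative at $t=0$ is $\Phi$. Thus $\Phi=[st]\,\Psi$ for all $Q,K,V,G$. Partial derivatives commute, so $\nabla\Phi=[st]\,\nabla\Psi$, which is (3). ∎

**Proof of Theorem 4.2.** Since $\Pi_{ij}=w_{ij}/z_i$, the quotient $y_i/z_i$ is row $i$ of $\bigl(\tau\Pi K(t),\,s\Pi V(t)\bigr)$. By (5), Pass 2 recovers $z_i$ from $\alpha_i,\beta_i$, so $y'_j$ is row $j$ of $\bigl(\tau\Pi^{\mathsf T}Q(t),\,s\Pi^{\mathsf T}G\bigr)$. Exactness follows from (3).

Each pass spends $\Theta(d)$ operations on each of the $N^2$ pairs. SRAM holds $O(d)$ scalars per row or column of the current tile and $O(1)$ per entry. The only writes are in steps 3 and 6, and they consist of finished outputs and the vectors $\alpha,\beta$. ∎

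**Proof of Theorem 4.3.** The steps of the algorithm move the following numbers of scalars.

| Pass | Loads per held index | Writes per held index | Streamed loads per held block | Held blocks |
|---|---|---|---|---|
| 1 | $3d+2$ | $2d+2$ | $4dN$ | $\lceil N/B_r^{(1)}\rceil$ |
| 2 | $4d$ | $2d$ | $(3d+4)N$ | $\lceil N/B_c^{(2)}\rceil$ |

Each pass holds each of its $N$ indices once. Summing gives (6). ∎

**Proof of Corollary 4.4.** By Theorem 4.2, the SRAM use is at most $3cbd\le M$. We have $b=\Theta(M/d)$ and $b=O(N)$, so $\lceil N/b\rceil=\Theta(Nd/M)$. Hence (6) is $\Theta(Nd\lceil N/b\rceil)=\Theta(N^2d^2/M)$. ∎

## Appendix B: Large-cache lower bound

We use only the following part of the score-recomputation model of [1, 12]. For each valid pair $(i,j)$, the algorithm forms the products $Q_{i\ell}K_{j\ell}$ from the input entries and adds them in some order. Call these products and sums the *partial results* of $(i,j)$. Values are identified by their place in the computation graph, so each partial result belongs to exactly one pair. Partial results may be stored, reloaded or recomputed. All other computation is unrestricted, including the use of $L$, $D$ and $O$.

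**Proof of Theorem 4.5.** Suppose the algorithm makes $T$ loads. Divide its execution into phases of $M$ loads each, the last possibly shorter. Call a value *supplied* to phase $p$ if it is in SRAM when the phase starts or is loaded during it. Let $x_p$ be the number of such values.

SRAM is empty at the start of the first phase. Every later phase starts with at most $M$ values, and the preceding phase made $M$ loads. Therefore

$$
x_p\le2M,\qquad\sum_px_p\le2T.
$$

Take a pair $(i,j)$ whose sum is completed in phase $p$, and trace its evaluation back to supplied values. There are two cases.

- *Some partial result of $(i,j)$ is supplied.* This holds for at most $x_p$ pairs.
- *None is supplied.* Then all $d$ products are formed within the phase, so every entry of $q_i$ and $k_j$ is supplied. If $a$ rows of $Q$ and $a'$ rows of $K$ are supplied in full, then $(a+a')d\le x_p$. This case therefore covers at most $aa'\le x_p^2/(4d^2)\le x_pM/(2d^2)$ pairs.

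Every valid pair is completed in some phase, so

$$
m\le\Bigl(1+\frac M{2d^2}\Bigr)\sum_px_p\le\frac{M+2d^2}{d^2}\,T.\qquad∎
$$

## Appendix C: Recovering FlashBoB

This appendix shows that the results above also cover the particular algorithm of [1]. That paper uses the quantities

$$
F=\tau(U_QK^{\mathsf T}+QU_K^{\mathsf T}),\qquad C=GU_V^{\mathsf T},\qquad dS_{ij}=P_{ij}(dP_{ij}-D_i),\qquad \widetilde P^\circ_{ij}=C_{ij}+F_{ij}(dP_{ij}-D_i).
$$

The exponent in (4) is $(S_{ij}-L_i)+s(dP_{ij}-D_i)+tF_{ij}+stC_{ij}$. By (1),

$$
w_{ij}=P_{ij}+s\,dS_{ij}+t\,P_{ij}F_{ij}+st\,P_{ij}\widetilde P^\circ_{ij}.\tag{7}
$$

Thus $\alpha_i=\sum_jP_{ij}F_{ij}$ and $\beta_i=\sum_jP_{ij}\widetilde P^\circ_{ij}$ are the scalar accumulators called $\alpha_i$ and $E_i^\circ$ in [1]. The remaining intermediates there are

$$
h_{ij}=F_{ij}-\alpha_i,\qquad
\widetilde P_{ij}=\widetilde P^\circ_{ij}-\alpha_i\,dP_{ij},\qquad
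E_i=\sum_jP_{ij}\widetilde P_{ij}=\beta_i-\alpha_iD_i,\qquad
\widetilde S_{ij}=P_{ij}(\widetilde P_{ij}-E_i).
$$

**Closed forms.** Multiplying (7) by $z_i^{-1}=1-\alpha_it-\beta_ist$ gives $\Pi=P+s\,dS+t\,(P\odot h)+st\,\widetilde S$, where $\odot$ is the entrywise product. Equation (3) then yields the output formulas of [1]:

$$
\begin{aligned}
\widetilde Q&=\tau(\widetilde SK+dS\,U_K),&\qquad
\widetilde K&=\tau(\widetilde S^{\mathsf T}Q+dS^{\mathsf T}U_Q),\\
\widetilde G&=PU_V+(P\odot h)V,&
\widetilde V&=(P\odot h)^{\mathsf T}G.
\end{aligned}
$$

The second pass of FlashBoB sums the formulas for $\widetilde K$ and $\widetilde V$ tile by tile. It is our Pass 2 with only the $st$ coefficient of $y'_j$ retained.

**Affine fusion.** The four vector accumulators of [1] are

$$
\begin{aligned}
B_i&=\sum_jP_{ij}k_j,&\qquad
\Omega_i&=\sum_j\bigl(P_{ij}\widetilde P^\circ_{ij}k_j+dS_{ij}u_{K,j}\bigr),\\
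R_i&=\sum_jP_{ij}\,dP_{ij}\,k_j,&
\widetilde g_i^\circ&=\sum_jP_{ij}(u_{V,j}+F_{ij}v_j).
\end{aligned}
$$

By (7), our accumulator is

$$
y_i=\Bigl(\tau\bigl(B_i+s(R_i-D_iB_i)+t\,(\ast)+st\,\Omega_i\bigr),\ \ s\,o_i+st\,\widetilde g_i^\circ\Bigr).
$$

The coefficient $(\ast)$ does not affect $[st]\,(y_i/z_i)$, because $z_i^{-1}$ has no $s$ term. Step 3 therefore reads

$$
\widetilde q_i=\tau(\Omega_i-\alpha_iR_i-E_iB_i),\qquad
\widetilde g_i=\widetilde g_i^\circ-\alpha_io_i.
$$

Together with $E_i=\beta_i-\alpha_iD_i$, these are the three affine corrections of [1].

FlashBoB is thus Algorithm 1 written in real coordinates. It stores $E_i$ in place of $\beta_i$, and it loads $o_i$ instead of accumulating it. Only the second change affects the traffic. Theorem 4.2 and Corollary 4.4 therefore hold for FlashBoB, and so does Theorem 4.3 with $12Nd$ in place of $11Nd$.
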